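# A Short Proof of the Lower Bound for Labeling Induced Abstentions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a learner sees a label only when it passes an example to an expert, and is evaluated only on the examples it keeps. Amin, DeSalvo and Rostamizadeh showed that learning at the passive rate then takes $\Omega((\eta+\rho)T)$ requests in $T$ rounds, where $\rho$ is the request-rate of the reference class and $\eta$ is its best conditional loss. We give a short, self-contained proof. One inequality identifies the optimal pair, forces the $\rho T$ term, and reduces the $\eta T$ term to guessing the signs of biased coins. A direct calculation of posterior means settles the guessing problem, so no lower bound from active learning is needed. The constants are explicit, and the bound holds for every horizon beyond a constant multiple of $d/\eta$, where $d$ is the VC-dimension.

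## 1 Introduction

We study a prediction system that can hand some of its inputs to a human expert. Think of a payment service that sends doubtful transactions to an analyst. Each verdict becomes training data for the fraud model, and it also settles the case, so the model is judged only on the transactions that nobody reviewed.

Amin et al. [2021] formalized this as *dual purpose labeling*. Their main lower bound (their Theorem 1) says that an algorithm that generalizes at the passive rate must request $\Omega((\eta+\rho)T)$ labels. When $\rho$ is small relative to $\eta$, this rules out learners that train with requesters from the reference class, and it motivates the improper algorithm developed in the rest of their paper.

Their proof makes three separate calculations of the conditional loss, one for the optimal requester and two for different families of competitors. It treats the $\rho T$ term by comparing $\rho$ with $\eta$, and it imports the $\eta T$ term from an active learning lower bound of Beygelzimer et al. [2009].

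We keep their hard distribution, up to the choice of parameters, and replace the analysis. The observation is that *a request can never increase the correlation between predictions and labels beyond that of the Bayes classifier*. Once the denominator of the conditional loss is cleared, this gives one inequality valid for all hypotheses and all requesters (Lemma 1). What remains is that $M$ flips of coins with bias $\lambda$ yield posterior means whose expected sum of squares is $O(\lambda^2M)$ (Lemma 2). The only tools are Bayes' rule and the Cauchy–Schwarz inequality.

### 1.1 Related Work

The closest work is Amin et al. [2021], which contains the only earlier proof of the theorem that we know. The idea of adding a pure-noise point of mass $\rho$ is theirs. The rest of the distribution, one noiseless point together with $d-1$ nearly fair coins, comes from passive learning [Devroye et al., 1996, Section 14.4].

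In active learning, Kääriäinen [2006] proved that excess error $\epsilon$ requires $\Omega(\eta^2/\epsilon^2)$ labels. Beygelzimer et al. [2009] gave the bound $\Omega(d\eta^2/\epsilon^2)$ for $d>1$, by separating heavily from lightly queried points and applying Slud's binomial inequality. Raginsky and Rakhlin [2011] developed information-theoretic lower bounds for related problems.

Lemma 2 is a bound of a classical type, going back to Assouad [1983]. Its plan follows Arias-Castro et al. [2013], who control a sum of squares over coordinates by the total adaptive budget and then apply Cauchy–Schwarz. They use total variation, Pinsker's inequality and relative entropy. We use the identity of Wald [1944] and the explicit posterior, which is familiar from passive lower bounds [Devroye et al., 1996, Kontorovich and Pinelis, 2019]. Finally, clearing the denominator of a ratio objective is a standard device [Dinkelbach, 1967].

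## 2 Setting and Preliminaries

Let $\mathcal H$ be a class of hypotheses on $\mathcal X$ with finite VC-dimension $d\ge1$, and let $\mathcal R$ be a class of requesters $r:\mathcal X\to\{0,1\}$. Labels lie in $\{-1,1\}$, and $L(h(x),y)=\mathbf 1[yh(x)\le0]$. Given a distribution, write
$$\ell(h,r)=\mathbb E[L(h(x),y)\mid r(x)=0],\qquad \mathcal R_\rho=\{r\in\mathcal R:\mathbb P[r(x)=1]\le\rho\}.$$
The *optimum* of the distribution is the minimum of $\ell$ over $\mathcal H\times\mathcal R_\rho$.

On round $t$, a possibly randomized algorithm uses its past observations to choose $h_t\in\mathcal H$ and an arbitrary $R_t:\mathcal X\to\{0,1\}$. A fresh example $(x_t,y_t)$ is drawn. The algorithm sees $x_t$, and it sees $y_t$ exactly when $R_t(x_t)=1$. After $T$ rounds it outputs a pair $(h_T,r_T)$. It may know all parameters and the marginal distribution of $x$. Define the random variables
$$q_t=\mathbb P_x[R_t(x)=1],\qquad Q=\sum_{t=1}^Tq_t .$$
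Then $\mathbb E[Q]=\mathbb E[\sum_tR_t(x_t)]$ is the expected number of requests.

## 3 Lower Bound

We first recall two definitions from Amin et al. [2021].

**Definition 1.** $\mathcal R$ *separates $\mathcal X$ with respect to $\mathcal H$* if there are points $z_0,\dots,z_{d-1}$ shattered by $\mathcal H$, a point $\hat z$, and a requester $r_0\in\mathcal R$ that equals $1$ at $\hat z$ and $0$ at every $z_i$.

**Definition 2.** On a distribution with optimum $\eta$, round $t$ is *failed* if $\ell(h_t,R_t)\ge\eta+\sqrt{d\eta/t}$.

When $q_t=1$ the conditional loss is undefined. We count such a round as not failed, which favors the algorithm. The two requirements on a run are:

- **(A)** the output lies in $\mathcal H\times\mathcal R_\rho$ and satisfies $\ell(h_T,r_T)\le\eta+\sqrt{d\eta/T}$;
- **(B)** at most $T/2$ rounds are failed.

As in the original proof, the hard distribution depends on $T$ and on a hidden sign vector $b$, drawn uniformly before the first round. Requirement (A) forces the algorithm to learn most of $b$. Requirement (B) forces it to request at a rate of nearly $\rho$, even if it knows $b$.

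**Theorem 1.** *Suppose that $\mathcal R$ separates $\mathcal X$ with respect to $\mathcal H$. Let $0<\eta\le1/4$, $0\le\rho\le1/2$, $0<\delta\le1/8$ and $c=(\delta/8)^4$. For every $T\ge256d/(\delta^2\eta)$ there are distributions $\mathcal D_b$, $b\in\{-1,1\}^{d-1}$, each with optimum $\eta$, such that the following hold for every algorithm.*

*(i) Under each $\mathcal D_b$, every run that satisfies (B) has $Q\ge\rho T/2-8\sqrt{d\eta T}$.*

*(ii) If $d\ge2$ and $b$ is uniform, then*
$$\mathbb P\big[\text{(A) and (B) hold, and }Q\le c(\eta+\rho)T\big]\le\frac1{2\sqrt{d-1}}+\delta .$$

To recover the statement of Amin et al. [2021], take $\delta=1/8$. For $d\ge3$ the right side of (ii) is below $0.48$. So with probability more than $1/2$, a run either violates (A) or (B), or has $Q>c(\eta+\rho)T$. Moreover, an algorithm that meets (A) and (B) with probability at least $1/2$ has
$$\mathbb E\Big[\sum_tR_t(x_t)\Big]\ge\frac c{50}(\eta+\rho)T$$
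on average over $b$, and hence for some fixed $b$. The constant is absolute.

For $d=2$, part (ii) gives the lower bound $\delta c(\eta+\rho)T$ at success probability $1/2+2\delta$, for arbitrarily small $\delta$. These qualifications on small $d$ are absent from the original statement, but they are necessary. Appendix B shows that no absolute constant works for $d=1$, or for $d=2$ at success probability exactly $1/2$. If the constant may depend on the ratio of $\eta$ to $\rho>0$, then (i) covers these cases too, since it gives $Q\ge\rho T/4$ once $T\ge1024d\eta/\rho^2$.

The case $\eta=0$ is immediate. Under the point mass at $(z_0,1)$, every round with $q_t<1$ is failed, so (B) forces $Q\ge T/2$.

Appendix A contains the proof of Theorem 1.

## 4 Conclusion

Both terms of the dual purpose lower bound come from one inequality: the excess conditional loss pays linearly for any shortfall in the request-rate and for every misclassified coin. Combined with a calculation of posterior means, this proves the bound without analyzing what a requester does with its budget.

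## A Lower Bound Proof

We assume $d\ge2$ until the last paragraph of this appendix. Set
$$n=d-1,\qquad\lambda=\frac8\delta\sqrt{\frac d{\eta T}}\le\frac12,\qquad\beta=\frac{2\eta}{1-\lambda}\le1,$$
and define $\mathcal D_b$ on the points of Definition 1:

| point | mass | mean label |
|---|---|---|
| $\hat z$ | $\rho$ | $0$ |
| $z_0$ | $(1-\rho)(1-\beta)$ | $1$ |
| $z_i$, $1\le i\le n$ | $(1-\rho)\beta/n$ | $\lambda b_i$ |

Let $w(h)$ be the fraction of indices $i\in\{1,\dots,n\}$ with $b_ih(z_i)\le0$.

**Lemma 1.** *Under $\mathcal D_b$, every hypothesis $h$ and every $R:\mathcal X\to\{0,1\}$ with $q=\mathbb P[R(x)=1]<1$ satisfy*
$$(1-2\eta)(\rho-q)+\eta\lambda\,w(h)\le2(1-q)\big(\ell(h,R)-\eta\big).\tag{1}$$

*Proof.* Given $x$, the mean of $(1-2L(h(x),y))\mathbf 1[R(x)=0]$ is at most $0$ at $\hat z$ and at most $1$ at $z_0$. At any other $z_i$ it is at most $\lambda$, and it is at most $0$ if $b_ih(z_i)\le0$. Averaging over $x$ gives
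$$
\begin{aligned}
(1-q)\big(1-2\ell(h,R)\big)&\le(1-\rho)\big(1-\beta+\beta\lambda(1-w(h))\big)\\
&\le(1-\rho)(1-2\eta)-\eta\lambda\,w(h),
\end{aligned}
$$
because $\beta(1-\lambda)=2\eta$ and $(1-\rho)\beta\ge\eta$. This rearranges to (1). $\square$

**Lemma 2.** *Let $b$ be uniform. Suppose that an algorithm requests at most $M$ labels in expectation and then guesses $s\in\{-1,1\}^n$. Then the positive part of $\sigma=\frac1n\sum_ib_is_i$ satisfies*
$$\mathbb E[\sigma^+]\le\lambda\sqrt{2M/n}+\frac1{2\sqrt n}.$$

*Proof.* Let $\mathcal F$ consist of the algorithm's observations and random bits, let $S_i$ be the sum of the labels it saw at $z_i$, and let $\theta=\operatorname{artanh}\lambda\le2\lambda$. A label $y$ at $z_i$, $i\ge1$, has probability $e^{\theta b_iy}/(2\cosh\theta)$, and no other factor in the likelihood depends on $b$. The posterior is therefore proportional to $\prod_{i=1}^ne^{\theta b_iS_i}$. So, given $\mathcal F$, the $b_i$ are independent with means $m_i=\tanh(\theta S_i)$. Since $\tanh^2u\le u\tanh u$,
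$$\mathbb E\sum_im_i^2\le\theta\,\mathbb E\sum_im_iS_i=\theta\,\mathbb E\sum_ib_iS_i\le2\lambda^2M.\tag{2}$$
The last step is Wald's identity: a request is decided before its label is seen, so each request at $z_i$ adds $\lambda$ to $b_iS_i$ in expectation.

Now write
$$\sigma=\frac1n\sum_im_is_i+\xi,\qquad\xi=\frac1n\sum_i(b_i-m_i)s_i .$$
By Cauchy–Schwarz and (2), the first term has expected absolute value at most $\lambda\sqrt{2M/n}$. Given $\mathcal F$, the variable $\xi$ has mean zero and variance at most $1/n$. Hence $\mathbb E[\xi^+]=\frac12\mathbb E|\xi|\le1/(2\sqrt n)$. $\square$

*Proof of Theorem 1.* We apply (1) three times.

**The optimum.** If $q\le\rho$, the left side of (1) is nonnegative, so $\ell(h,R)\ge\eta$. By shattering, some $h\in\mathcal H$ has signs $1,b_1,\dots,b_n$ on $z_0,\dots,z_n$. Paired with $r_0\in\mathcal R_\rho$, it has loss $\beta(1-\lambda)/2=\eta$.

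**Requirement (B).** Since $1-2\eta\ge1/2$, inequality (1) gives $q_t\ge\rho-4\sqrt{d\eta/t}$ on every round that is not failed. (This is trivial if $q_t=1$.) Under (B) there are at least $T/2$ such rounds, and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. This proves (i).

**Requirement (A).** Under (A), inequality (1) gives $\eta\lambda\,w(h_T)\le2\sqrt{d\eta/T}$, that is, $w(h_T)\le\delta/4$.

Let $M=4c\eta T$. Run the algorithm, but halt it before any round $t$ for which $q_1+\dots+q_t>M$. This requires no knowledge of $b$, because all $\mathcal D_b$ have the same marginal. If the run finishes, guess $s_i=\operatorname{sgn}h_T(z_i)$, breaking ties arbitrarily; otherwise guess anything. This procedure requests at most $M$ labels in expectation. It has $\sigma\ge1-\delta/2$ whenever the original run satisfies (A) and $Q\le M$. Since $d\le2n$, we have $\lambda\sqrt{2M/n}\le32\sqrt c/\delta=\delta/2$, and Lemma 2 gives
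$$\mathbb P[\text{(A) holds and }Q\le M]\le\mathbb E[\sigma^+]+\frac\delta2\le\frac1{2\sqrt n}+\delta.\tag{3}$$

It remains to add the two bounds. As $T\ge256d/\eta$, part (i) shows that (B) implies $(\rho-\eta)T\le2Q$. If also $Q>M$, then
$$(\eta+\rho)T=(\rho-\eta)T+2\eta T<2Q+\frac Q{2c}\le\frac Qc .$$
So the event in (ii) is contained in the event in (3), which proves (ii).

For $d=1$, keep $\hat z$ as before and give $z_0$ mass $1-\rho$ and mean label $1-2\eta$. The averaging in Lemma 1 gives (1) with $w=0$, and the optimum and part (i) follow as above. $\square$

## B Small VC-Dimension

This appendix is not needed for Theorem 1. It shows that the qualifications for $d\le2$ cannot be removed.

**Proposition 1.** *For $d\in\{1,2\}$ there are classes satisfying Definition 1 and an algorithm with the following property. For all sufficiently large $T$, all $\rho\le1/2$ and every distribution with optimum $\eta=1/4$, the algorithm meets (A) and (B) with probability greater than $1/2$, and $Q\le\rho T+\lceil\sqrt T\rceil$. For $d=1$ the success probability tends to $1$.*

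Taking $\rho$ small then excludes a bound $\Omega((\eta+\rho)T)$ with an absolute constant.

*Proof.* Let $\mathcal X=\{z_0,\dots,z_{d-1},\hat z\}$ and $\mathcal R=\{r_0\}$, and let $\mathcal H$ consist of all sign functions with $h(\hat z)=1$. The algorithm requests the first $k=\lceil\sqrt T\rceil$ labels and defines $h$ by a majority vote at each $z_i$, breaking ties with a fair coin. It then plays and outputs $(h,r_0)$. Since the optimum exists, $r_0\in\mathcal R_\rho$. Thus $p=\mathbb P[x=\hat z]\le\rho$ and $Q\le k+\rho T$.

Let $\mu_i=\mathbb E[y\mathbf 1[x=z_i]]$ and $\epsilon=\sqrt{d\eta/T}$. We have
$$\ell(h,r_0)=\frac12-\frac{\sum_ih(z_i)\mu_i}{2(1-p)} .$$
Hence $\sum_i|\mu_i|=(1-p)/2\ge1/4$, and a wrong vote at $z_i$ adds at most $2|\mu_i|$ to the loss. If the excess loss is below $\epsilon$, then (A) holds and no round after $k$ is failed, so (B) holds as well.

By symmetry, assume $|\mu_0|\ge1/8$. By Hoeffding's inequality, the vote at $z_0$ is wrong with probability at most $e^{-k/128}$. This finishes the proof if $d=1$ or $2|\mu_1|<\epsilon$.

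Otherwise, consider testing the distribution against its copy with the labels at $z_1$ flipped, under equal priors. The majority vote is the likelihood ratio test, and by symmetry it has the same success probability under both distributions. It is therefore at least as accurate as the vote based on the first example alone, which is correct with probability $(1+|\mu_1|)/2$. So both votes are correct with probability at least $1/2+\epsilon/4-e^{-k/128}$, which exceeds $1/2$ for large $T$. $\square$
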